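# A last-iterate lower bound for extragradient-type methods on pseudomonotone variational inequalities with a nowhere vanishing operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Ofem et al. studied a viscosity subgradient extragradient algorithm for quasimonotone variational inequalities whose operator never vanishes. We show that even a uniform version of this hypothesis does not give the $O(m^{-1/2})$ last-iterate rate of the monotone theory. For each $L\in(0,1]$ we construct an $L$-Lipschitz operator $M$ on a separable Hilbert space, with $\|Mg\|\ge1$ everywhere, that is pseudomonotone on the feasible set, a solid cylinder. From one fixed starting point, the extragradient, subgradient extragradient, Tseng, and projection and contraction methods, with any constant step below $1/L$, have residual at least $m^{-3/8-\epsilon}$ infinitely often, for every $\epsilon>0$. The bound extends, with exponent $3/8+54\beta$, to the algorithm of Ofem et al. with zero inertia, small steps, contraction $f(g)=cg$ and viscosity exponent $\beta<1/400$.

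**MSC:** 47H05; 47J20; 47J25; 65K15

**Keywords:** Variational inequality; Pseudomonotone operator; Extragradient method; Last iterate; Lower bound

## 1 Introduction

Let $\Psi$ be a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_\Psi$, and let $M:H\to H$ be $L$-Lipschitz. We consider the problem of finding $g\in\Psi$ with
$$\langle Mg,h-g\rangle\ge0\qquad\text{for all }h\in\Psi. \tag{1.1}$$
Write $S$ for its solution set, and $S_D$ for that of the dual problem, in which $Mh$ replaces $Mg$. We measure accuracy by the natural residual
$$R(g)=\|g-P_\Psi(g-Mg)\|.$$

Four classical methods begin each iteration with $h_m=P_\Psi(g_m-\tau Mg_m)$, where $0<\tau<1/L$. Korpelevich's extragradient method (EGM) [12] continues with
$$g_{m+1}=P_\Psi(g_m-\tau Mh_m). \tag{1.2}$$
The subgradient extragradient method of Censor, Gibali and Reich [3] uses a half-space instead:
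$$g_{m+1}=P_{Z_m}(g_m-\tau Mh_m),\qquad Z_m=\{g:\langle g_m-\tau Mg_m-h_m,g-h_m\rangle\le0\}. \tag{1.3}$$
Tseng's method [16] sets
$$g_{m+1}=h_m-\tau(Mh_m-Mg_m). \tag{1.4}$$
He's projection and contraction method [10] takes $\rho\in(0,2)$ and
$$v_m=g_m-h_m-\tau(Mg_m-Mh_m),\qquad g_{m+1}=g_m-\rho\frac{\langle g_m-h_m,v_m\rangle}{\|v_m\|^2}v_m. \tag{1.5}$$

Liu and Yang [13] and Alakoya et al. [1] adapted such methods to quasimonotone operators. Ofem et al. [14] combined (1.3) and (1.5) with inertia and viscosity. Their Theorem 3.6 asserts strong convergence when $S_D\neq\emptyset$ and $M$ is Lipschitz, nowhere zero, and quasimonotone and sequentially weakly continuous on $\Psi$. It gives no rate.

For monotone operators, rates are known. Golowich et al. [6] proved a lower bound of order $m^{-1/2}$ for the last iterate of EGM. The matching bound $R(g_m)=O(m^{-1/2})$ for all Lipschitz monotone operators is due to Gorbunov, Loizou and Gidel [7] without constraints, and to Cai, Oikonomou and Zheng [2] with constraints. Later refinements are reviewed in [15]. Without constraints, this rate survives a small amount of negative comonotonicity [8]. If one assumes only $S_D\ne\emptyset$, it holds for the best iterate [5].

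If $M$ may come arbitrarily close to zero, the last iterate has an obvious obstruction: it can linger where $M$ is small and then enter a region where $M$ is large. A uniform version of the hypothesis of [14] removes this obstruction, provided $\Psi$ has interior. Indeed, by Lemma 2.2, a $C^1$ quasimonotone operator with $\|Mg\|\ge1$ on such a set satisfies
$$\langle Mh-Mg,h-g\rangle\ge-\big(e^{2L\|h-g\|}-1\big)\,|\langle Mg,h-g\rangle|,\qquad g,h\in\Psi. \tag{1.6}$$
For bounded $\Psi$ and small $L$, it is monotone up to a small relative error. Does the monotone rate then hold?

We prove that it does not, however small $L$ is. On a single problem, all of (1.2)–(1.5) have $R(g_m)\ge m^{-3/8-\epsilon}$ infinitely often. A similar bound holds for the algorithm of [14] with zero inertia, small steps and a weak linear viscosity term. To our knowledge, no lower bound beyond the monotone order $m^{-1/2}$ has been published for this class of operators.

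Section 2 contains two preliminary lemmas. Section 3 gives the construction and the main theorem, Section 4 applies it to particular parameters, and Section 5 lists what remains open.

## 2 Preliminaries

We regard $\mathbb C$ as a real inner product space, with $\langle a,b\rangle=\operatorname{Re}a\bar b$, and $\arg$ is the principal argument. A prime denotes a derivative. Fix a nondecreasing $C^\infty$ function $\vartheta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

**Definition 2.1** The operator $M$ is *pseudomonotone* on $\Psi$ if, for $g,h\in\Psi$, the inequality $\langle Mg,h-g\rangle\ge0$ implies $\langle Mh,h-g\rangle\ge0$. It is *quasimonotone* on $\Psi$ if this conclusion holds whenever $\langle Mg,h-g\rangle>0$.

The next lemma is a quantitative form of the first-order criteria of Karamardian, Schaible and Crouzeix [11]. Conditions like (2.1) also occur in the theory of orbital stability [9].

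**Lemma 2.2** *Suppose that $\operatorname{int}\Psi\ne\emptyset$, that $M$ is $L$-Lipschitz with $\|Mg\|\ge1$ on $\Psi$, and that $M$ is $C^1$ on $\operatorname{int}\Psi$. Then $M$ is quasimonotone on $\Psi$ if and only if*
$$g\in\operatorname{int}\Psi,\quad\langle Mg,v\rangle=0\quad\Longrightarrow\quad\langle M'(g)v,v\rangle\ge0. \tag{2.1}$$
*In that case $M$ is pseudomonotone on $\Psi$ and satisfies (1.6).*

*Proof* If (2.1) fails, then $t\mapsto\langle M(g+tv),v\rangle$ changes from positive to negative at $0$, so $M$ is not quasimonotone.

Assume (2.1). At an interior point $g$, split any vector $d$ as $v+e$, with $v\perp Mg$ and $e$ parallel to $Mg$. Since $\|e\|\le|\langle Mg,d\rangle|$,
$$\langle M'd,d\rangle=\langle M'v,v\rangle+\langle M'v,e\rangle+\langle M'e,d\rangle\ge-2L\|d\|\,|\langle Mg,d\rangle|.$$
For interior points $g$ and $h=g+d$, the function $p(t)=\langle M(g+td),d\rangle$ therefore satisfies $p'\ge-2L\|d\||p|$. Comparison with the corresponding differential equation gives
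$$p(1)\ge p(0)\exp\big(-2L\|d\|\operatorname{sgn}p(0)\big).$$
This extends to all $g,h\in\Psi$ by continuity, and it gives both conclusions. ∎

**Lemma 2.3** *For an integer $J\ge2$,*
$$\frac1J\sum_{j=1}^Je^{i(2j-1)\sigma/J}=e^{i\sigma}D(\sigma),\qquad D(\sigma)=\frac{\sin\sigma}{J\sin(\sigma/J)},\quad D(0)=1.$$
*Moreover, $|D(\sigma)|\le\pi/(2|\sigma|)$ for $0<|\sigma|\le J$, and $D(\sigma)\ge(\sin\sigma)/\sigma$ for $0<|\sigma|<\pi$.*

*Proof* Sum the geometric series and use $2|t|/\pi\le|\sin t|\le|t|$ for $|t|\le\pi/2$. ∎

## 3 Main results

Fix $L\in(0,1]$. We study the algorithm of [14] under the following assumptions.

- **(A₁)** $a_m\in[0,1)$ and $\sum a_m<\infty$. Also $c,b_m\in(0,1)$ and $b_m\to0$.
- **(A₂)** $\rho\in(0,2)$, $\mu\in(0,1)$, $p_m\ge1$, $q_m\ge0$, $\tau_1>0$ and $\tau_1+\sum q_m\le\mu/L$.
- **(A₃)** The *viscosity exponent* $\displaystyle\beta=(1-c)\limsup_{m\to\infty}\frac{b_1+\dots+b_m}{\log m}$ is less than $1/400$.

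**Algorithm 3.1** ([14, Algorithm 3.1], with inertial factors $\psi_m=0$ and $f(g)=cg$)

**Step 1.** Put $t_m=(1-a_m)g_m$ and $h_m=P_\Psi(t_m-\tau_mMt_m)$. Stop if $h_m=t_m$.

**Step 2.** Define $Z_m$ and $v_m$ as in (1.3) and (1.5), with $t_m,\tau_m$ in place of $g_m,\tau$. Put
$$\delta_m=(1-\mu)\frac{\|t_m-h_m\|^2}{\|v_m\|^2},\qquad k_m=P_{Z_m}(t_m-\rho\tau_m\delta_mMh_m).$$

**Step 3.** Put $g_{m+1}=(1-(1-c)b_m)k_m$ and
$$\tau_{m+1}=\min\Big\{\frac{p_m\mu\|t_m-h_m\|}{\|Mt_m-Mh_m\|},\ \tau_m+q_m\Big\},$$
omitting the first entry if its denominator vanishes.

*Remark 3.2*

1. Zero inertia is an admissible choice in [14]. For given step parameters, the last inequality in (A₂) holds once $L$ is small.
2. Condition (C₃) of [14] also asks for $b_m\ge b>0$. We omit that clause, since it contradicts $b_m\to0$.
3. We treat (1.2)–(1.5) at the same time by setting $a_m=b_m=\beta=0$, $\tau_m=\tau$, $\mu=\tau L$, $t_m=g_m$ and $k_m=g_{m+1}$.

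For all five methods,
$$\Pi_m:=\prod_{j\le m}(1-a_j)\big(1-(1-c)b_j\big)\ge m^{-\beta-o(1)}. \tag{3.1}$$

Our feasible set is the cylinder
$$\Psi=\{(y,z)\in H_0\times\mathbb R:\ \|y\|\le2,\ 0\le z\le1\}$$
in $H=H_0\times\mathbb R$, where $H_0$ is a separable Hilbert space specified below. We identify $y$ with $(y,0)$. On the base of the cylinder, the five methods have a common form.

**Lemma 3.3** *Let $M$ be $L/2$-Lipschitz. Suppose that $M(y,0)=(Ay,1)$ for $\|y\|\le2$, where $A0=0$ and $\langle Ay,y\rangle>0$ for $y\neq0$. Start any of the five methods at $g_1\in H_0$ with $0<\|g_1\|\le1$. Then it does not stop, its iterates stay in $H_0$, $\|g_m\|\le1$, and*
$$h_m=t_m-\tau_mAt_m,\qquad k_m=t_m-s_mAh_m. \tag{3.2}$$
*The numbers $\tau_m,s_m$ lie in a compact subset of $(0,\infty)$, and*
$$\sum_m\big(\|At_m\|^2+\langle Ah_m,h_m\rangle\big)<\infty. \tag{3.3}$$

*Proof* By (A₂), $\tau_1\le\tau_m\le\mu/L$. Suppose that $t_m\in H_0$ and $0<\|t_m\|\le1$, and drop the index $m$. Direct computation gives
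$$h=t-\tau At,\qquad Z=\{z\ge0\},\qquad v=\tau Ah,\qquad\|Ah-At\|\le\mu\|At\|.$$
In particular $\langle At,Ah\rangle\ge(1-\mu)\|At\|^2>0$. Define $s$ to be
$$\tau,\qquad\rho\tau\frac{\langle At,Ah\rangle}{\|Ah\|^2},\qquad\rho\tau(1-\mu)\frac{\|At\|^2}{\|Ah\|^2}$$
for (1.2)–(1.4), for (1.5), and for Algorithm 3.1, respectively. These values are bounded above and away from zero.

We use the standard identity
$$\|t-sAh\|^2=\|t\|^2-2s\langle Ah,h\rangle-s\big[2\tau\langle At,Ah\rangle-s\|Ah\|^2\big].$$
The bracket is at least $\tau(1-\mu^2)\|At\|^2$ in the first case, and at least $(2-\rho)\tau(1-\mu)\|At\|^2$ in the other two. Hence $\|t-sAh\|\le1$. The second projection, when there is one, therefore only resets $z$ to $0$, which proves (3.2).

Positivity of the bracket also gives $s\|Ah\|\le2\tau\|At\|<\|t\|$, so $k\ne0$ and the induction continues. Summing the identity gives (3.3). ∎

We next construct a finite-dimensional block that has a large residual after about $N$ iterations. The idea is as follows. A coordinate $u$ rotates slowly, as in the example of [6]. A small coordinate $w$ rotates at a speed that is multiplied by a fixed factor on each turn of $u$. Pseudomonotonicity tolerates this, because locally it resembles a rescaling of time. Further coordinates $Y$ count the turns and delay the acceleration until time $N$.

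Let $Q$ be a large integer and let $Q^{400}\le N\le e^Q$. Put
$$J=\lceil\sqrt N\rceil,\qquad\ell=Q^9,\qquad\kappa=Q^{-8},$$
$$\nu=N^{-1/2}Q^{-15},\quad\lambda=N^{-1/2}Q^{-29},\quad\omega=N^{-1/4}Q^{-36},\quad r=N^{-1/8}Q^{-17}.$$
Until the proof of Theorem 3.6, $C$ denotes constants depending only on $\vartheta$.

A point of the block is $y=(x,w)$, where $x=(u,Y)\in\mathbb C\times\mathbb C^J$ and $w\in\mathbb C$. Define
$$Tx=\Big(i\ell u,\ \big(i\tfrac{2j-1}{J}Y_j\big)_{j=1}^J\Big),\qquad\zeta=J^{-1/2}\sum_{j=1}^JY_j.$$
The operator $T$ is skew and $\|T\|=\ell$. We use the cutoffs $\chi_0=\vartheta(Q|u|)\,\vartheta(Q|\zeta|)$ and
$$\chi=\vartheta\Big(\frac{Q|u|}4\Big)\,\vartheta\Big(\frac{10|\zeta|}{|u|}-5\Big)\,\vartheta(3+2\arg\zeta)\,\vartheta(3-\ell\arg\zeta)\,\vartheta\big(3-2|\arg(u\bar\zeta^{\ell})|\big), \tag{3.4}$$
with $\chi=0$ when $u\zeta=0$. The function $\chi$ is smooth and is supported in
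$$K=\big\{|u|\ge4/Q,\ \ |\zeta|\ge0.6|u|,\ \ -1\le\arg\zeta\le2/\ell,\ \ |\arg(u\bar\zeta^{\ell})|\le1\big\}.$$
On $K$ we have $\chi_0=1$. Near $K$, the function $\theta=\ell\arg\zeta+\arg(u\bar\zeta^{\ell})$ is a smooth branch of the argument of $u$. Thus $\nabla\theta=(iu/|u|^2,0,0)$, and $\theta\le3$ on $K$. Put
$$\alpha=\kappa\chi_0\,(iu/|u|^2,0,0),\qquad\Omega=e^{\kappa\theta}\chi,\qquad E=\nabla\Omega-\Omega\alpha=e^{\kappa\theta}\nabla\chi,$$
each extended by zero.

For $y\in K$ with $\|y\|\le2$, the arguments of $\vartheta$ in (3.4) have first and second derivatives $O(\ell Q)$ and $O(\ell^2Q^2)$ wherever the corresponding factor is not locally constant. Consequently, for $\|y\|\le2$,
$$\|\alpha\|\le Q^{-7},\quad\|\alpha'\|\le CQ^{-6},\quad0\le\Omega\le2,\quad\|\nabla\chi\|+\|E\|\le CQ^{10},\quad\|E'\|\le CQ^{20}. \tag{3.5}$$

Next put $\Gamma=2Q^2|\zeta|^2+\|y\|^2/8$ and $G=\vartheta(\Gamma)\nabla\Gamma$. For $\|y\|\le2$,
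$$\langle G'v,v\rangle\ge\tfrac14\vartheta(\Gamma)\|v\|^2,\qquad\|G\|\le CQ^2\vartheta(\Gamma),\qquad\|G'\|\le CQ^4. \tag{3.6}$$
On $\operatorname{supp}\chi_0$ we have $\vartheta(\Gamma)=1$. On the other hand,
$$\|y\|\le2,\quad|\zeta|\le\frac1{2Q}\quad\Longrightarrow\quad\vartheta(\Gamma),\ G,\ \alpha,\ \Omega,\ E\text{ all vanish at }y. \tag{3.7}$$

Finally, define
$$By=\big(-\nu Tx,\ \omega(\|E\|^2-i\Omega)w\big)+\lambda G,\qquad V(y)=\frac{\|y\|^2}N+\frac1Q\int_0^{|w|^2}\vartheta(t/r^2)\,dt.$$
The integral is a convex function of $w$, and on the whole block
$$\frac2N\|v\|^2\le\langle V''v,v\rangle\le\frac CQ\|v\|^2,\qquad|w|^2\le2r^2+QV. \tag{3.8}$$

**Lemma 3.4** *Let $Q$ be sufficiently large, let $\|y\|\le2$, and put $d=\lambda\vartheta(\Gamma)+1/N$. Then:*

(i) *$B$ and $\alpha$ vanish at $0$, $\|B'\|+\|\alpha'\|\le Q^{-2}$, $\langle By,y\rangle\ge0$ and $\langle\alpha,y\rangle=0$;*

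(ii) *$\|By\|^2\le d/Q$;*

(iii) *for every $v$,*
$$\langle B'v,v\rangle-\langle\alpha,v\rangle\langle By,v\rangle\ge\Big(\frac{\lambda\vartheta(\Gamma)}8-\frac V{8Q}\Big)\|v\|^2.$$

*Proof* For (i), use (3.5), the bound $\|B'\|\le\nu\ell+C\omega Q^{30}+C\lambda Q^4$, and the identity $\langle By,y\rangle=\omega\|E\|^2|w|^2+2\lambda\vartheta(\Gamma)\Gamma$.

For (ii), we have
$$\|By\|\le2\nu\ell+C\vartheta(\Gamma)(\omega Q^{20}+\lambda Q^2),$$
while $\nu^2\ell^2=Q^{-12}/N$ and $\lambda^2Q^4\le\omega^2Q^{40}=\lambda Q^{-3}$.

We turn to (iii). Outside $\operatorname{supp}\chi_0$ the left side equals $\lambda\langle G'v,v\rangle$, and (3.6) applies. On $\operatorname{supp}\chi_0$ it is a sum $I_1+I_2+I_3$, with one term for each part of $B$.

The part $\lambda G$ contributes
$$I_1=\lambda\big(\langle G'v,v\rangle-\langle\alpha,v\rangle\langle G,v\rangle\big)\ge\lambda\big(\tfrac14-CQ^{-5}\big)\|v\|^2.$$

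For the skew part, write $\langle Tx,v_x\rangle=\ell\xi+\xi_1$, where $\xi=\langle iu,v_u\rangle$ and $|\xi_1|\le4\|v\|$. Completing the square in $\xi$ gives
$$I_2=\frac{\nu\kappa\chi_0}{|u|^2}\,\xi(\ell\xi+\xi_1)\ge-\frac{4\nu\kappa Q^2}{\ell}\|v\|^2=-\frac{4\lambda}Q\|v\|^2.$$

Since $E=\nabla\Omega-\Omega\alpha$, the remaining part contributes
$$I_3=\omega\Big[\|E\|^2|v_w|^2-\langle E,v\rangle\langle iw,v_w\rangle+\big(2\langle E,E'v\rangle-\|E\|^2\langle\alpha,v\rangle\big)\langle w,v_w\rangle\Big].$$
By (3.5),
$$I_3\ge\omega\big[\|E\|^2|v_w|^2-CQ^{20}\|E\||v_w||w|\|v\|\big]\ge-C\omega Q^{40}|w|^2\|v\|^2.$$
Now $\omega Q^{40}r^2=\lambda/Q$ and $\omega Q^{41}\le Q^{-2}$, so (3.8) gives $I_3\ge-C(\lambda/Q+V/Q^2)\|v\|^2$. Adding the three estimates proves (iii). ∎

We now combine infinitely many blocks. Products of quasimonotone operators need not be quasimonotone [4], so the blocks must have widely separated scales.

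Let $(\varepsilon_n)$ be a sequence of rationals in $(0,1/400]$ that takes each such value infinitely often. Put $N_n=Q_n^{1/\varepsilon_n}$, choosing the integers $Q_n$ successively so large that
$$N_n\le e^{Q_n},\qquad Q_{n+1}\ge10^4\,4^nN_n. \tag{3.9}$$
Let $H_0$ be the Hilbert sum of the blocks with parameters $(Q_n,N_n)$. A subscript $n$ refers to the $n$th block. For $y=(y^n)\in H_0$, put
$$\mathbf By=(B_ny^n)_n,\qquad\boldsymbol\alpha=(\alpha_n(y^n))_n,\qquad U=\sum_nV_n(y^n),$$
$$\Delta y=(y^n/Q_n)_n,\qquad\phi=e^{\langle\Delta y,y\rangle/2},\qquad\Lambda=\Delta y+\boldsymbol\alpha.$$
Our operator is
$$M(y,z)=\big(\phi\,\mathbf By+(z+U)\Lambda+\nabla U,\ 1\big),\qquad(y,z)\in\Psi, \tag{3.10}$$
extended to $H$ by composition with $P_\Psi$. Define $A$ by $M(y,0)=(Ay,1)$.

**Lemma 3.5** *If $Q_1$ is sufficiently large, then $M$ is $L/2$-Lipschitz and $\|Mg\|\ge1$ on $H$. On $\Psi$, it is pseudomonotone, satisfies (1.6), and maps weakly convergent sequences to norm convergent ones. Moreover, $S=S_D=\{0\}$, $A0=0$, and $\langle Ay,y\rangle\ge U(y)>0$ for $0<\|y\|\le2$.*

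*Proof* The $n$th blocks of $\mathbf B$, $\Lambda$ and $\nabla U$ vanish at $0$ and have derivatives of norm at most $C/Q_n$. Hence $M$ is $C^1$ on $\operatorname{int}\Psi$ and $C/Q_1$-Lipschitz on $H$. Also $1\le\phi\le2$ on $\Psi$, and the last coordinate gives $\|Mg\|\ge1$.

Setting all blocks after the $n$th to zero changes $M$ on $\Psi$ by at most $C/Q_{n+1}$. Thus $M|_\Psi$ is a uniform limit of continuous maps of finitely many coordinates, which proves the assertion about weak convergence.

We verify (2.1). A vector $(v,v_z)$ is orthogonal to $M(y,z)$ exactly when
$$v_z+\langle\nabla U,v\rangle=-\phi\langle\mathbf By,v\rangle-(z+U)\langle\Lambda,v\rangle.$$
Differentiate (3.10), and use this relation and $\nabla\phi=\phi\Delta y$. The quadratic form of $M'$ at $(v,v_z)$ becomes
$$\phi\big[\langle\mathbf B'v,v\rangle-\langle\boldsymbol\alpha,v\rangle\langle\mathbf By,v\rangle\big]+(z+U)\big[\langle\Lambda'v,v\rangle-\langle\Lambda,v\rangle^2\big]+\langle U''v,v\rangle. \tag{3.11}$$

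The $n$th block of $\Lambda$ has norm at most $2\|y^n\|/Q_n$. So the second bracket is at least
$$\sum_n(Q_n^{-1}-17Q_n^{-2})\|v^n\|^2\ge\sum_n\frac{\|v^n\|^2}{2Q_n}.$$
By Lemma 3.4(iii), (3.8) and $z\ge0$, expression (3.11) is at least $\sum_nW_n^2-2\sum_{n\ne j}X_{nj}$, where
$$W_n=\Big(\frac{d_n}8+\frac U{4Q_n}\Big)^{1/2}\|v^n\|,\qquad X_{nj}=\|\alpha_n\|\,\|v^n\|\,\|B_jy^j\|\,\|v^j\|.$$
Note that $\|v^n\|\le\sqrt{8N_n}\,W_n$.

*Case I: $n<j$.* Lemma 3.4(ii) gives $\|B_jy^j\|\|v^j\|\le\sqrt{8/Q_j}\,W_j$. Hence
$$X_{nj}\le8\sqrt{N_n/Q_j}\;W_nW_j.$$

*Case II: $n>j$.* We have $\|B_jy^j\|\le\|y^j\|\le\sqrt{N_jU}$ and $\sqrt U\|v^n\|\le2\sqrt{Q_n}\,W_n$. Since $\|\alpha_n\|\le Q_n^{-7}$,
$$X_{nj}\le8(N_j/Q_n)\,W_nW_j.$$

In both cases (3.9) yields $X_{nj}\le0.08\cdot2^{1-\max(n,j)}W_nW_j$. For fixed $n$,
$$\sum_{j\ne n}2^{1-\max(n,j)}=n2^{1-n}\le1.$$
Using $2W_nW_j\le W_n^2+W_j^2$, we obtain $2\sum_{n\neq j}X_{nj}\le0.16\sum_nW_n^2$. Thus (2.1) holds, and Lemma 2.2 applies.

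Finally, $M0=(0,1)$, so $0\in S$. By Lemma 3.4(i) and the convexity of $U$,
$$\langle M(y,z),(y,z)\rangle\ge U(y)+z\qquad\text{on }\Psi.$$
The right side is positive except at $0$, so $S=\{0\}$ and $0\in S_D$. Continuity gives $S_D\subset S$. ∎

The starting point $g_1\in H_0$ has $n$th block
$$g_1^n=2^{-n}\big(e^{-N_n\nu_nT_n}x_n^0,\ r_n\big),\qquad x_n^0=(1,J_n^{-1/2},\dots,J_n^{-1/2}). \tag{3.12}$$
It satisfies $\|g_1\|^2\le3\sum_n4^{-n}=1$. We can now state the main theorem.

**Theorem 3.6** *Let $L\in(0,1]$, let $M$ be the operator of Lemma 3.5, and let $g_1$ be given by (3.12). Generate $(g_m)$ either by one of (1.2)–(1.5) with $0<\tau<1/L$, in which case $\beta=0$, or by Algorithm 3.1 under (A₁)–(A₃). Then, for every $\epsilon>0$,*
$$R(g_m)\ge m^{-3/8-54\beta-\epsilon}\qquad\text{for infinitely many }m.$$

*Proof* Lemma 3.3 applies, and $R(g_m)=\|Ag_m\|$. Since $U\ge0$ and $\|U''\|\le1$ on $H_0$,
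$$U(t_m)\le U(t_m)+U(2h_m-t_m)\le2U(h_m)+\|t_m-h_m\|^2.$$
Hence (3.3) and Lemma 3.5 give
$$\sum_m\big(U(t_m)+U(h_m)\big)<\infty. \tag{3.13}$$

Fix a rational $\varepsilon\in(\beta,1/400]$ and take $n$ large with $\varepsilon_n=\varepsilon$. We follow the $n$th block and drop its subscript, so $Q=N^\varepsilon$. Constants may now depend on the parameters of the method, but not on $n$ or $m$.

Put $\gamma=U/Q+2/N$. By (3.10), the $n$th block of $Ay$ is
$$\big(\gamma x-\phi\nu Tx+F,\ \ \Xi w\big),$$
where $F$ is the $x$-component of $\phi\lambda G+U\alpha$, and
$$\Xi=\gamma+\phi\omega(\|E\|^2-i\Omega)+\frac{\phi\lambda}4\vartheta(\Gamma)+\frac2Q\vartheta(|w|^2/r^2). \tag{3.14}$$
The $Y$- and $u$-components of $F$ satisfy
$$\|F_Y\|\le C\lambda Q^2,\qquad|F_u|\le C\lambda Q^2+Q^{-7}U. \tag{3.15}$$

Define $\sigma_1=-N\nu$ and $\sigma_{m+1}=\sigma_m+\nu s_m\phi(h_m)$. Let $m^*$ be the last index with $\sigma_m\le0$. Then $N/C\le m^*\le CN$, and $|\sigma_m|\le J$ for $m\le m^*$. Call an index $m\le m^*$ *early* if $\sigma_m<-7Q$, and *late* otherwise. There are at most $CQ/\nu$ late indices.

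Writing $\gamma_m=\gamma(t_m)+\gamma(h_m)$, we obtain from (3.13)
$$\gamma_m\le C/Q,\qquad\sum_{m\le m^*}\gamma_m\le C. \tag{3.16}$$
Since $Q_{n+1}\ge Q_n^{400}$, we have $2^n=N^{o(1)}$. Together with (3.1) and $\varepsilon>\beta$, this gives
$$Q\,2^{-n}\,\Pi_{m^*}\to\infty\qquad\text{as }n\to\infty\text{ with }\varepsilon_n=\varepsilon. \tag{3.17}$$

**Claim a.** *Let $m\le m^*$. At each of the points $g_m,t_m,h_m$ there is a number $\varpi\in[10/Q,1]$ such that*
$$u=\varpi e^{i\ell\sigma_m}+O(Q^{-7}),\qquad\zeta=\varpi e^{i\sigma_m}D(\sigma_m)+O(Q^{-11}). \tag{3.18}$$
*If $m$ is early, then $|\zeta|\le1/(2Q)$ at these points.*

Expanding (3.2) gives
$$x(h_m)=(1-\tau_m\gamma(t_m))\,x(t_m)+O\big(\nu\ell+\|F(t_m)\|\big),$$
$$x(k_m)=\varrho_me^{(\sigma_{m+1}-\sigma_m)T}x(t_m)+O\big(\nu^2\ell^2+\nu\ell\gamma_m+\|F(t_m)\|+\|F(h_m)\|\big),$$
where
$$\varrho_m=1-s_m\gamma(h_m)\big(1-\tau_m\gamma(t_m)\big)\in[1-C\gamma_m,\,1].$$
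Because $T$ is diagonal, these estimates hold separately for $u$ and $Y$, with $F_u$ and $F_Y$ in place of $F$.

The maps $e^{\sigma T}$ are isometries and all scalar multipliers lie in $[0,1]$, so errors accumulate at most additively. The main term at each of $g_m,t_m,h_m$ has the form $\varpi e^{\sigma_mT}x^0$. By (3.16) and (3.17),
$$1\ge\varpi\ge C^{-1}2^{-n}\Pi_{m^*}\ge10/Q.$$
The errors that do not involve $F$ total at most $C(N\nu^2\ell^2+\nu\ell)\le CQ^{-12}$.

Let $m$ be early, and suppose that $F(t_j)=F(h_j)=0$ for all $j<m$. By Lemma 2.3, at $g_m,t_m,h_m$ we have
$$|\zeta|\le\frac{\pi}{14Q}+CQ^{-12}+C\lambda Q^2<\frac1{2Q}.$$
So $F(t_m)=F(h_m)=0$ by (3.7). By induction, $F$ contributes nothing at early indices.

By (3.13) and (3.15), its total contribution at late indices is at most $C\lambda Q^3/\nu=CQ^{-11}$ for $Y$, and at most $CQ^{-7}$ for $u$. Lemma 2.3 now gives (3.18).

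**Claim b.** *For $m\le m^*$ we have $\|E\|^2\le\omega$ at $t_m$ and $h_m$. Moreover, $\Omega\ge1/2$ at $g_{m^*}$.*

Consider $t_m$ or $h_m$. We may assume that its $n$th block lies in $K$, since otherwise $E=0$. By (3.18),
$$Q|u|>9,\qquad|\zeta|/|u|=|D(\sigma_m)|+O(Q^{-6}).$$
On $K$ this ratio is at least $0.6$, so Lemma 2.3 forces $|\sigma_m|<\pi$ and $D(\sigma_m)>1/2$. Therefore
$$\arg\zeta=\sigma_m+O(Q^{-10}),\qquad\arg(u\bar\zeta^{\ell})=O(Q^{-1}). \tag{3.19}$$
Since $\arg\zeta\ge-1$, we get $-1.1\le\sigma_m\le0$. Hence $D(\sigma_m)>0.8$ and $\ell\arg\zeta\le C/Q$.

All factors in (3.4) except possibly the third are thus equal to $1$ near the point. So either $E=0$ or $\arg\zeta\le-1/2$. In the latter case $\kappa\theta\le1-Q/2$, and
$$\|E\|^2\le CQ^{20}e^{-Q}\le CQ^{20}/N\le\omega.$$

At $g_{m^*}$ we have $|\sigma_{m^*}|\le C\nu$. Then (3.18) gives $Q|u|>9$, $|\zeta|/|u|>0.9$ and (3.19). Hence $\chi=1$ and $\theta=O(1/Q)$, so $\Omega\ge1/2$.

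**Claim c.** *For $m\le m^*$,*
$$C^{-1}2^{-n}\Pi_{m-1}\,r\le|w(g_m)|\le C2^{-n}r. \tag{3.20}$$

By (3.2),
$$w(h_m)=(1-\tau_m\Xi(t_m))\,w(t_m),\qquad w(k_m)=\Theta_m\,w(t_m),$$
where $\Theta_m=1-s_m\Xi(h_m)\big(1-\tau_m\Xi(t_m)\big)$. Since $|\Xi|\le C/Q$, we have $|w(h_m)|\le2|w(g_m)|$.

Suppose that $|w(g_m)|\le r/2$. Then the last term of (3.14) vanishes at $t_m$ and $h_m$. If $m$ is early, Claim a and (3.7) give $\Xi=\gamma$ at both points. If $m$ is late, Claim b and $\omega^2\le\lambda$ give
$$0\le\operatorname{Re}\Xi\le\gamma+C\lambda,\qquad|\operatorname{Im}\Xi|^2\le C\lambda.$$
For small $\xi\in\mathbb C$ we have $\log|1-\xi|=-\operatorname{Re}\xi+O(|\xi|^2)$. It follows that
$$\big|\log|\Theta_m|\big|\le\begin{cases}C\gamma_m,&m\text{ early},\\ C(\gamma_m+\lambda),&m\text{ late}.\end{cases}$$
These bounds sum to at most $C+C\lambda Q/\nu\le C$. Thus (3.20) holds at an index whenever $|w(g_j)|\le r/2$ at all earlier indices. For large $n$ we have $C2^{-n}\le1/2$, so the claim follows by induction.

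Combining Claims b and c with (3.14) and (3.17), we obtain, for large $n$,
$$R(g_{m^*})\ge|\operatorname{Im}\Xi(g_{m^*})|\,|w(g_{m^*})|\ge\frac\omega2|w(g_{m^*})|\ge\frac{\omega r}Q=N^{-3/8-54\varepsilon}.$$
There are infinitely many such $n$, and $m^*\ge N/C$. Choosing $\varepsilon$ with $54(\varepsilon-\beta)<\epsilon$ completes the proof. ∎

*Remark 3.7* The bounds in Lemma 3.3 depend only on the parameters of the method. The same proof therefore works for the problem formed from the first $n$ blocks. In particular, (1.2)–(1.5) have no dimension-free $O(m^{-1/2})$ last-iterate bound on finite-dimensional problems of this class.

## 4 Applications

### 4.1 The classical methods

*Example 4.1* For (1.2)–(1.5), estimate (3.3) says that $\sum R(g_m)^2<\infty$. Hence the same run satisfies
$$\min_{j\le m}R(g_j)=o(m^{-1/2})\qquad\text{and}\qquad\limsup_{m\to\infty}m^{a}R(g_m)=\infty\quad\text{for every }a>3/8.$$
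Since $\operatorname{diam}\Psi=\sqrt{17}$, the relative error in (1.6) is at most $e^{9L}-1$. The last-iterate theorem of [2] therefore fails under an arbitrarily small relative violation of monotonicity.

### 4.2 The viscosity algorithm

By Lemma 3.5, our problem meets every hypothesis that [14, Theorem 3.6] places on $M$ and $\Psi$. In the next two examples we use Algorithm 3.1 under (A₁) and (A₂).

*Example 4.2* Take $b_m=1/((m+2)\log(m+2))$ and any $c\in(0,1)$. Then $\sum b_m=\infty$ and $\beta=0$. The iterates converge strongly, because $\|g_{m+1}\|\le\Pi_m\to0$. Nevertheless $R(g_m)\ge m^{-3/8-\epsilon}$ infinitely often.

*Example 4.3* Take $b_m=1/(m+1)$, so that $\beta=1-c$. The rate $O(m^{-1/2})$ fails whenever $c>431/432$. For $c=0.999$, we have $R(g_m)\ge m^{-0.43}$ infinitely often.

Some restriction on $\beta$ is necessary for this problem, since here $R(g_m)\le L\|g_m\|=O(m^{-(1-c)})$. In particular, our lower bound does not cover the value $c=1/5$ used in the experiments of [14].

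## 5 Conclusion

The hypotheses of [14, Theorem 3.6] do not imply an $O(m^{-1/2})$ last-iterate rate, even if the feasible set has interior and the operator is pseudomonotone on it, bounded away from zero and arbitrarily close to a constant. For the four classical methods, no rate $O(m^{-a})$ with $a>3/8$ holds on this class.

We do not claim that $3/8$ is optimal, and we prove no general last-iterate upper bound. The construction uses $z\ge0$ in (3.11), so it leaves open the case of operators that are quasimonotone on the whole space. Nonzero inertia and stronger viscosity are also outside the theorem.
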